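# PARTIAL AUDITS OF EARLY STOPPING: THE COST OF VERIFICATION UP TO LOGARITHMIC FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An early-stopping rule is usually checked by finishing a random sample of the computations it stopped. We determine how much of that work is needed. For every finite computation with unit-cost steps and every known normal-operation distribution, we characterise the least cost of verifying that disagreement risk has not moved by $\varepsilon$ in either direction. The characterisation holds up to logarithmic factors and a constant rescaling of $\varepsilon$. It depends on two single-subject curves: the posterior standard deviation of the risk after $n$ steps, and the length of the best confidence interval that is valid for every subject. The lower bound covers all adaptive procedures. A randomised partial audit attains it and gives risk bounds that remain valid under arbitrary drift. For sequential computations whose last step can change the loss, the $\varepsilon^{-2}$ term stops growing with the full budget once uncertainty decays as $n^{-1/2}$. For plurality votes read in random order by an answer-symmetric rule, verification cost is bounded independently of the full budget and the number of answers. Slightly unequal vote weights can destroy this saving, and completion is optimal in the worst case for best-of-$N$ selection.

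## 1 INTRODUCTION

A language model may return the plurality of four sampled answers in place of sixty-four. A scanner may skip its last repetitions, and a network may exit before its last layers. Each system promises to agree, most of the time, with a full-budget reference that it does not compute.

Anonymous (2026) shows that this promise cannot in general be checked from the stopped computations alone. That paper restores feedback by completing randomly chosen subjects, and relates detection speed to the frequency of completion. Each audit then costs nearly the full budget. The systems that gain most from stopping early are therefore the most expensive to check, relative to their running cost. Optimal audit allocation is left open.

An auditor has more choices than whether to complete. It can continue for a while and abandon the subject, execute steps in another order, or return to a subject after examining others. We ask for the least total work over all such strategies.

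The answer involves two kinds of uncertainty about one subject after $n$ steps. The first, $B(n)$, is what remains if the normal-operation distribution is trusted. The second, $W(n)$, is what remains if it is not. Up to logarithms, verification to accuracy $\varepsilon$ costs

$$\max_{n:\,W(n)>\varepsilon}\ (n+1)\left(\frac{B(n)^2}{\varepsilon^2}+\frac{W(n)}{\varepsilon}\right).$$

**Contributions.** **(1)** We prove that every adaptive verifier pays this cost, after rescaling $\varepsilon$ by an absolute constant. The bound holds for each computation and each distribution, without asymptotics (Theorem 1, Proposition 1).

**(2)** We construct a partial audit that matches the bound up to logarithms. Its efficiency uses the normal-operation distribution, but its validity holds under arbitrary drift (Proposition 2, Theorem 2).

**(3)** We apply the formula to sequential computations, plurality votes, weighted votes and best-of-$N$ selection, under the conditions in §5. For plurality votes, the full budget in the cost of completion auditing is replaced by the stopping rule's own mean cost.

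## 2 Related work

**Audited early stopping.** Our starting point is the disagreement target and audit protocol of Anonymous (2026). Yu et al. (2026) and Kiyani et al. (2026) control errors through randomised calls to an expensive model or verifier. Zrnić & Candès (2024) allocate labels by predicted uncertainty, and Cao (2026) studies the cost of selective labelling in risk monitoring. In these works a label is bought whole. Here the work that produces it is divisible, and the auditor chooses which parts to buy.

**Multilevel estimation.** Our estimator uses multilevel telescoping (Giles, 2008) and randomised truncation (Rhee & Glynn, 2015). Giles & Haji-Ali (2019) adapt sampling depth to the individual scenario, and Giles & Goda (2019) estimate expected maxima at cost $O(\varepsilon^{-2}\log^2(1/\varepsilon))$. Nowak (2025) estimates the disagreement of one model response with the modal response. Sarkar & Baichoo (2026) certify test-time scaling curves. We show that a multilevel audit is nearly optimal for every finite computation and distribution, and identify the quantities that set its cost.

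**Lower bounds and duality.** Lower bounds for adaptive estimation of population averages are known for particular models. These include infinite-dimensional quadrature (Creutzig et al., 2009), mixtures of coins (Lee & Valiant, 2021), infinite-armed bandits (Wang et al., 2022) and convex nested expectations (*Where curvature matters*, 2026). We use Lee and Valiant's reduction from interleaved experiments to single subjects. Turning a testing bound into an affine estimator follows Juditsky & Nemirovski (2009) and Polyanskiy & Wu (2019). Ben-David & Blais (2020) prove related cost–information minimax theorems in query complexity. The new step converts the resulting estimator into single-subject procedures at every budget, which yields both curves.

## 3 Problem setup and residual uncertainty

**Setup.** A subject is a table $x=(x_1,\ldots,x_N)$ in a finite set $\mathcal X$. Executing step $i$ reveals $x_i$ at unit cost. A fixed directed acyclic graph specifies which steps must precede which. A path gives the staged model of Anonymous (2026), with equal stage costs. A graph without edges describes samples with separate seeds, which can be generated in any order.

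Let $r(x)\in[0,1]$ be the probability, over the stopping rule's own randomness, that its proposal disagrees with the reference. The function $r$ is known, but evaluating it may require the whole table. The general results allow any such function. For a law $P$ on $\mathcal X$, write $R(P)=\mathbb E_P\,r$.

Fix a known normal-operation law $P_0$, with risk $R_0$. Expectations under $P_0$ and for a fixed table are written $\mathbb E_0$ and $\mathbb E_x$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, are absolute. Binary relative entropy is written $\mathrm{kl}$, and $\delta\in(0,1/4]$ throughout.

**Verification.** An $(\varepsilon,\delta)$-*verifier* has access to independent subjects from an unknown law $P$. It executes steps adaptively, may interleave and revisit subjects, and then passes or fails. We require that:

- under $P_0$, it halts almost surely and passes with probability at least $1-\delta$;
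- under every $P$ with $|R(P)-R_0|\ge\varepsilon$, it passes with probability at most $\delta$.

Let $T(\varepsilon,\delta)$ be the infimum of its expected number of steps under $P_0$. With $\varepsilon=\alpha-R_0$, a pass certifies the risk target $\alpha$. Any risk estimator that is accurate to $\varepsilon/3$ under every law, with probability $1-\delta$, gives a verifier.

**Two curves.** A *probe of budget* $n\in\{0,1,\ldots\}$ is a randomised procedure on one subject whose expected number of steps is at most $n$ for every $x$. Its transcript $\mathcal T$ includes its coins. Define

$$B(n)=\min\ \mathbb E_0\,\mathrm{sd}(r\mid\mathcal T),\qquad W(n)=\min\ \mathbb E_0|I|. \tag{1}$$

The first minimum is over probes of budget $n$, with the conditional standard deviation taken under $P_0$. The second is over probes of budget $n$ that return a closed interval $I\subseteq[0,1]$ satisfying $\Pr_x(r(x)\in I)\ge3/4$ for **every** $x\in\mathcal X$.

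Both minima exist, because there are finitely many decision trees and interval endpoints may be taken in $r(\mathcal X)$. Both curves are nonincreasing and vanish at $N$. Set

$$\Psi(\varepsilon)=\max_{n:\,W(n)>\varepsilon}(n+1)\left(\frac{B(n)^2}{\varepsilon^2}+\frac{W(n)}{\varepsilon}\right),\qquad J=\min\{j\ge0:W(2^j-1)\le\varepsilon\}.$$

An empty maximum is zero. We have $J\le\lceil\log_2(N+1)\rceil$, and $J\le1+\log_2\Psi(\varepsilon)$ whenever $J\ge1$.

**Theorem 1** (Cost of verification)**.** *For every finite $\mathcal X$, precedence graph, function $r$, law $P_0$ and $\varepsilon\in(0,1/2)$,*

$$T(c\varepsilon,\delta)\ \ge\ c\,\Psi(\varepsilon)\log\frac1\delta,\qquad T(32\varepsilon,\delta)\ \le\ C\,\Psi(\varepsilon)\,J^2\log\frac{J+1}{\varepsilon}\,\log\frac1\delta .$$

No constant depends on $N$, $\mathcal X$ or $P_0$. A factor of order $\log^2(1/\varepsilon)$ in the upper bound is sometimes necessary (App. A.4). All proofs appear in App. A.

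## 4 Partial audits and their limits

### 4.1 WHAT ANY VERIFIER MUST PAY

A verifier reports only on a population. Even so, a cheap verifier forces both single-subject curves to be small at every budget.

**Proposition 1** (Verification bounds both curves)**.** *Let $\bar T=T(\varepsilon,\delta)/\mathrm{kl}(1-\delta,\delta)$. For every $n\ge0$,*

$$B(n)\le C\varepsilon\left(1+\sqrt{\frac{\bar T}{n+1}}\right),\qquad W(n)\le C\varepsilon\left(1+\frac{\bar T}{n+1}\right).$$

The proof extracts a single-subject audit whose means bracket $r(x)$ on every table. Repeating that audit on one subject gives a probe. The audit's variance controls $B$, and its range controls $W$.

### 4.2 RANDOMISED PARTIAL AUDITS

Assume $J\ge1$. Let $n_j=2^j-1$, $B_j=B(n_j)$ and $\nu=\lceil72\log((J+1)/\varepsilon)\rceil$. Choose an intensity $0<\theta\le\varepsilon^2/(R_0+\varepsilon)$, which plays the role of the audit rate. Level zero executes no steps.

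**Algorithm 1** Partial audit of one subject

1. Draw $U$ uniformly from $(0,1)$. Set $\pi_0=1$ and $I_{-1}=[0,1]$.
2. For $j=0,\ldots,J$, as long as $U<\pi_j$, perform steps 3–6 with fresh coins.
3. Run a probe attaining $B(n_j)$. Let $\mu_j,\sigma_j$ be the conditional mean and standard deviation of $r$ under $P_0$ given its transcript. Set both to zero on transcripts impossible under $P_0$.
4. Run a probe attaining $W(n_j)$ independently $\nu$ times. Let $\tilde I_j$ be the convex hull of the points covered by at least $2\nu/3$ intervals.
5. Set $I_j=I_{j-1}\cap\tilde I_j$. If this is empty, use the left endpoint of $I_{j-1}$. Let $w_j=|I_j|$, and let $z_j$ be the point of $I_j$ nearest to $\mu_j$.
6. Set $s_j=\theta(w_j/\varepsilon+\sigma_jB_j/\varepsilon^2)$ and $\pi_{j+1}=\min(\pi_j,s_j)$.
7. Return $Z^\pm=Z\pm(Y+\varepsilon)$, where unreached levels contribute zero to

$$Z=z_0+\sum_{j=1}^J\frac{\mathbf 1\{U<\pi_j\}}{\pi_j}(z_j-z_{j-1}),\qquad Y=\frac{\mathbf 1\{U<\pi_J\}}{\pi_J}\,w_J .$$

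The term in $\sigma_j$ spends work where normal operation leaves the risk uncertain. The term in $w_j$ spends it where a shift could hide.

**Proposition 2** (Cost and accuracy of one audit)**.** *Let $\rho=4J\varepsilon/\theta$. For every $x\in\mathcal X$,*

$$\mathbb E_xZ^-\le r(x)\le\mathbb E_xZ^+,\qquad |Z^\pm-R_0|\le\rho .$$

*Under $P_0$, the expected cost is at most $6(\nu+1)J\theta\,\Psi(\varepsilon)$, and*

$$\mathbb E_0(Z^+-Z^-)\le8\varepsilon,\qquad \mathbb E_0(Z^\pm-R_0)^2\le13\varepsilon\rho .$$

### 4.3 RISK BOUNDS UNDER DRIFT

Apply Algorithm 1 to each arriving subject. Its law may depend arbitrarily on the past, including earlier audits. Let $R_i$ be the conditional risk of subject $i$ given that past, and let $\bar R_t=t^{-1}\sum_{i\le t}R_i$. This is the cumulative target of Anonymous (2026).

We use a fixed-parameter empirical-Bernstein bound (cf. Howard et al., 2021). With $\zeta_i^\pm=\pm(Z_i^\pm-R_0)/(2\rho)$, define

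$$U_t^\pm=R_0\pm\frac{2\rho}{t}\left[\sum_{i\le t}\big(\zeta_i^\pm+(\zeta_i^\pm)^2\big)+\log\frac2\delta\right].$$

**Theorem 2** (Anytime bounds from partial audits)**.** *(i) Under arbitrary drift, with probability at least $1-\delta$, $U_t^-\le\bar R_t\le U_t^+$ for all $t$. (ii) For independent subjects from $P_0$, with probability at least $1-\delta$,*

$$U_t^+\le R_0+31\varepsilon\quad\text{and}\quad U_t^-\ge R_0-31\varepsilon\qquad\text{for all }t\ge t_0=\lceil16J\log(2/\delta)/\theta\rceil .$$

Lowering $\theta$ spreads the same total work over more subjects.

## 5 APPLICATIONS

Table 1 summarises the consequences. For comparison, estimating the mean loss by uniform completion uses order $(R_0+\varepsilon)/\varepsilon^2$ subjects at $N$ steps each.

Table 1: Verification cost for small $\varepsilon$, omitting logarithms. Conditions appear in the cited results. The rule's mean cost is $\bar k$, or $k$ when it is fixed.

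| Computation | Cost | Scope |
|---|---|---|
| Sequential (Corollary 1) | $N/\varepsilon+\max_n(n+1)b(n)^2/\varepsilon^2$ | each $P_0$, tight |
| Plurality (Theorem 3) | at most $\bar k(R_0+\varepsilon)/\varepsilon^2$ | each $P_0$ |
| Weighted vote (Proposition 3) | $N/(k\varepsilon^2)$ for $N\ge Ck^2$ | worst $P_0$, tight |
| Best-of-$N$ (Proposition 3) | $N/\varepsilon^2$ | worst $P_0$, tight |

### 5.1 Sequential computations

Suppose the steps form a path and $r\in\{0,1\}$. Let $b(n)=\mathbb E_0\,\mathrm{sd}(r\mid x_{1:n})$. Call a table *reversible* if changing only its last entry can give a table in $\mathcal X$ with the other loss. This expresses the self-censoring obstruction: the unseen suffix can overturn the verdict.

**Corollary 1** (Square-root threshold)**.** *(i) If reversible tables have $P_0$-probability at least $1/2$ and $\varepsilon\le1/8$, then*

$$\Psi(\varepsilon)\asymp\frac N\varepsilon+\frac1{\varepsilon^2}\max_{0\le n<N}(n+1)\,b(n)^2 .$$

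*(ii) Suppose $b(k)\ge8\varepsilon$. Every $(\varepsilon,\delta)$-verifier that executes either at most $k$ steps or all $N$ steps on each subject costs at least $cN\,b(k)^2\varepsilon^{-2}\log(1/\delta)$.*

Part (ii) covers completion audits of a rule that stops by stage $k$, with any adaptive selection probabilities. If $b(n)\asymp(n+1)^{-\gamma}$ for $n<N$, part (i) gives

$$\Psi(\varepsilon)\asymp N/\varepsilon+N^{\max(1-2\gamma,\,0)}/\varepsilon^2 .$$

For $\gamma\ge1/2$, the full budget is paid only in the $1/\varepsilon$ term, which guards against a changed last step.

### 5.2 Plurality votes

Let the entries be answers, with no precedence constraints. The reference is a most frequent answer in the table, with ties resolved by any function of the table. The rule reads entries in uniformly random order, stops after at least one, and returns a most frequent answer among those read.

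Call the rule *answer-symmetric* if renaming answers leaves its stopping probabilities unchanged and renames its output. Count-based rules with random or first-occurrence tie-breaking qualify. Examples are adaptive consistency (Aggarwal et al., 2023) and the Dirichlet-multinomial rule of Anonymous (2026), when run in random order.

**Theorem 3** (Verification at the rule's own cost)**.** *For every answer-symmetric rule and every $P_0$, with $\bar k$ the rule's mean number of reads under $P_0$,*

$$\Psi(\varepsilon)\le C\,\bar k\,(R_0+\varepsilon)/\varepsilon^2 .$$

Since $J\le1+\log_2\Psi$, the resulting bound on $T$ contains neither $N$ nor the number of answers. The entries may be dependent or duplicated, and near-ties may be common.

The reason is that the reference is always a most likely output of the rule. When the two leading answers are hard to separate, the rule returns them about equally often. It then matters little to the risk which one wins.

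### 5.3 When is completion necessary?

**Proposition 3** (Weighted votes and best-of-$N$)**.** *Assume no precedence constraints. Let the rule read $k$ entries in random order, where $1\le k\le N/2$.*

*(i) Let $1\le|x_i|\le2$. Let the proposal and reference be the signs of the partial and full sums, with $\mathrm{sign}(0)=1$. Then $\Psi(\varepsilon)\lesssim(k+N/k)/\varepsilon^2$ for every $P_0$. If $k$ is even, $N\ge Ck^2$ and $\varepsilon\le c/\sqrt k$, some $P_0$ on $\{-1,1+1/(10k)\}^N$ has $T(\varepsilon,\delta)\gtrsim N\log(1/\delta)/(k\varepsilon^2)$.*

*(ii) Let entries be answer–score pairs, with at least two answers and two scores. Let the proposal and reference be the highest-scoring answers among the entries read and among all entries. For $\varepsilon\le c$, $\sup_{P_0}T(\varepsilon,\delta)\asymp N\log(1/\delta)/\varepsilon^2$.*

## 6 DISCUSSION

Verification cost is determined by how uncertainty about one subject falls with work. Rules with almost identical outputs can differ greatly in this respect. At fixed accuracy, a majority of $k$ equal votes with symmetric tie-breaking has verification cost bounded in $N$. Allowing weights to differ by $1/(10k)$ makes the worst-case cost linear in $N$.

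**Guarantee scope.** Theorem 1 concerns two-sided verification and charges every executed step, including any that the deployed rule would have executed anyway. A one-sided certificate can be cheaper at a given $P_0$. After a shift, the bounds in Theorem 2 remain valid, but they may widen and the audit cost may change. A partial audit leaves the delivered output unchanged, so it does not provide the correction that completion does.

**Limitations.** The function $r$ must be known, so delivery faults not recorded in the table are outside the model. Optimal probes may be hard to compute, and the cost of learning $P_0$ is not counted. The probes used for Theorem 3 are explicit. Constants are not optimised, and we report no experiments. Agreement with the reference does not establish the reference's quality.

## REFERENCES

P. Aggarwal, A. Madaan, Y. Yang, and Mausam. Let's sample step by step: adaptive-consistency for efficient reasoning and coding with LLMs. In *EMNLP*, 2023.

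Anonymous. Auditing early stopping after deployment: sequential inference with selective feedback. Submitted to ICLR 2027, 2026.

R. R. Bahadur and L. A. Goodman. Impartial decision rules and sufficient statistics. *Annals of Mathematical Statistics*, 23, 1952.

S. Ben-David and E. Blais. A new minimax theorem for randomized algorithms. In *FOCS*, 2020.

Y. Cao. The cost of selective labeling in sequential risk monitoring. *arXiv:2611.00576*, 2026.

J. Creutzig, S. Dereich, T. Müller-Gronbach, and K. Ritter. Infinite-dimensional quadrature and approximation of distributions. *Foundations of Computational Mathematics*, 9, 2009.

M. Gasparin and A. Ramdas. Merging uncertainty sets via majority vote. *arXiv:2401.09379*, 2024.

M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

M. B. Giles and T. Goda. Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. *Statistics and Computing*, 29, 2019.

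M. B. Giles and A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 7, 2019.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

T. Höglund. Sampling from a finite population: a remainder term estimate. *Scandinavian Journal of Statistics*, 5, 1978.

S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 49, 2021.

A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 37, 2009.

S. Kiyani, S. Noorani, G. Pappas, and H. Hassani. When to trust the cheap check: weak and strong verification for reasoning. *arXiv:2602.17633*, 2026.

J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. In *SODA*, 2021.

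R. Nowak. Estimating the self-consistency of LLMs. *arXiv:2509.19489*, 2025.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. *arXiv:1902.05616*, 2019.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

S. Sarkar and S. Baichoo. Cheap to draw, expensive to trust: certifying test-time scaling curves. *arXiv:2609.40190*, 2026.

Y. Wang, T. Z. Baharav, Y. Han, J. Jiao, and D. Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. In *NeurIPS*, 2022.

*Where curvature matters in adaptive estimation of nested expectations.* *arXiv:2612.50848*, 2026.

C. Yu, H. Zeng, Y. Zhu, J. Huang, H. Zeng, and B. Jing. Anytime safe PAC efficient reasoning. In *ICML*, 2026.

T. Zrnić and E. J. Candès. Active statistical inference. In *ICML*, 2024.

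## A PROOFS

### A.1 THE LOWER BOUND

Write $K=\mathrm{kl}(1-\delta,\delta)\ge\frac13\log(1/\delta)$.

**Lemma 1** (From a verifier to one audit)**.** *Suppose an $(\varepsilon,\delta)$-verifier never repeats a step on a subject and has expected cost $T\in(0,\infty)$ under $P_0$. Then there are a randomised single-subject procedure with cost $\tau\ge1$, a number $M>0$, and functions $f_+,f_-$ of its transcript with values in $[-1,1]$, such that*

$$M\,\mathbb E_0\tau=4\varepsilon T/K,\qquad \mathbb E_0f_\pm^2\le2\varepsilon/M. \tag{2}$$

*With $g_\pm(x)=\mathbb E_xf_\pm$, the functions*

$$r^\pm(x)=R_0\pm\big[2\varepsilon+M(g_\pm(x)-\mathbb E_0g_\pm)\big]$$

*satisfy $r^-\le r\le r^+$ on all of $\mathcal X$.*

*Proof.* Fix the verifier's coins and all subjects except the $i$th. Its queries to subject $i$ then form a decision tree $D_i$, which is independent of that subject. Let $\ell_i\subseteq\mathcal X$ be the set of tables consistent with the entries it reveals. Given the coins, a finite transcript has probability $\prod_iP(\ell_i)$ under $P$.

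Suppose $P\ge P_0/2$ and $|R(P)-R_0|\ge\varepsilon$. Data processing, applied to the event of passing, gives

$$K\le\mathbb E_0\sum_i\log\frac{P_0(\ell_i)}{P(\ell_i)}=\sum_D\lambda(D)\,\mathrm{KL}(P_0^D\|P^D),\qquad\lambda(D)=\sum_i\Pr\nolimits_0(D_i=D).$$

Here $D$ ranges over trees with at least one step, and $P^D$ is the law of the leaf. Exchanging sums is valid because the logarithms are bounded under $P_0$ and the expected number of touched subjects is at most $T$.

Let $h=\sum_D\lambda(D)\in(0,T]$. Our procedure draws $D$ from $\lambda/h$ and runs it, so $\mathbb E_0\tau=T/h$. Its transcript, the tree and leaf, takes finitely many values. Let $d(P)$ be the relative entropy of its law under $P_0$ with respect to its law under $P$. We have shown that $d(P)\ge K/h$ for the laws above.

Now take any $P$, and put $P'=(P+P_0)/2$ and $\Delta=|R(P')-R_0|$. If $\Delta\ge\varepsilon$, apply the last bound to $P_0+(\varepsilon/\Delta)(P'-P_0)$. Convexity of $d$ gives $K/h\le(\varepsilon/\Delta)d(P')$. In all cases, therefore,

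$$|R(P)-R_0|\le2\varepsilon+(2\varepsilon h/K)\,d(P').$$

Let $p,p_0$ be the transcript laws under $P,P_0$, and let $S=\sum(p-p_0)^2/(p+p_0)$, with $0/0=0$. Bounding relative entropy by $\chi^2$ gives $d(P')\le S/2$. The function $f=(p-p_0)/(2(p+p_0))$ has $\mathbb E_Pf-\mathbb E_0f=S/2$ and $\mathbb E_0f^2\le S/4$. With $M=4\varepsilon h/K$, it follows that, for either sign,

$$\min_P\ \max_{|f|\le1}\Big\{2\varepsilon+M\big(\mathbb E_Pf-\mathbb E_0f-\mathbb E_0f^2\big)\mp(R(P)-R_0)\Big\}\ge0 .$$

The expression is continuous, affine in $P$ and concave in $f$, on compact convex sets. The minimax theorem gives one $f_\pm$ that makes it nonnegative for every $P$. Taking $P=P_0$ gives the second part of (2). Taking point masses gives $r^-\le r\le r^+$. □

**Lemma 2** (Repetition within a budget)**.** *Consider a single-subject procedure with cost $\tau\ge1$ and an integer $a\ge1$. Let $\beta(x)=\mathbb E_x\min(\tau,a)/a$. There is a probe of budget $8a$ that draws an integer $m\ge2$ and then makes $m$ fresh runs, abandoning any run that needs more than $a$ steps. It satisfies*

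$$\mathbb E_xm\le4/\beta,\qquad\mathbb E_x(1/m)\le2\beta,\qquad\Pr\nolimits_x(\tau>a)\le\beta .$$

*Proof.* As a pilot, make truncated runs until their total cost reaches $a$. Let $m_1$ be their number. The pilot costs at most $2a$, so Wald's identity gives $\mathbb E_xm_1\le2/\beta$. Markov's inequality gives $\Pr_x(m_1\le s)\le s\beta$.

Repeat the pilot independently and set $m=m_1+m_2$. Then

$$\mathbb E_x(1/m)=\int_0^\infty s^{-2}\Pr\nolimits_x(m\le s)\,ds\le\int_0^\infty s^{-2}\min(1,s^2\beta^2)\,ds=2\beta .$$

The fresh runs cost at most $(4/\beta)a\beta=4a$ in expectation. The last inequality of the lemma follows from the definition of $\beta$. □

We will use the following consequence of Cauchy–Schwarz. If $\hat g$ and $m$ are functions of a transcript $\mathcal T$, then

$$\big(\mathbb E_0\,\mathrm{sd}(g\mid\mathcal T)\big)^2\le\mathbb E_0[m(\hat g-g)^2]\ \mathbb E_0[1/m]. \tag{3}$$

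*Proof of Proposition 1.* It suffices to treat each verifier of finite cost $T$, with $\bar T=T/K$. Repeated steps can be removed. We may assume $T>0$ by adding one step with arbitrarily small probability.

Apply Lemma 1. We have $0\le r-r^-\le r^+-r^-$ and $\mathbb E_0(r^+-r^-)=4\varepsilon$. For any $\sigma$-field $\mathcal G$,

$$\mathrm{sd}(r-r^-\mid\mathcal G)\le\mathbb E_0[(r^+-r^-)^2\mid\mathcal G]^{1/2}\le\mathbb E_0[r^+-r^-\mid\mathcal G]+\mathrm{sd}(r^+-r^-\mid\mathcal G).$$

The triangle inequality now gives

$$\mathbb E_0\,\mathrm{sd}(r\mid\mathcal G)\le4\varepsilon+M\,\mathbb E_0\,\mathrm{sd}(g_+\mid\mathcal G)+2M\,\mathbb E_0\,\mathrm{sd}(g_-\mid\mathcal G). \tag{4}$$

**Small budgets.** For $n<8$, execute no steps. Since $M\le4\varepsilon\bar T$, equations (2) and (4) give $B(0)\le4\varepsilon+3\varepsilon\sqrt{8\bar T}$. Also $W(0)\le\max r^+-\min r^-\le4\varepsilon+16\varepsilon\bar T$.

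For $n\ge8$, use Lemma 2 with $a=\lfloor n/8\rfloor\ge(n+1)/16$. By (2), $M\,\mathbb E_0\beta\le4\varepsilon\bar T/a$. Let $(f,g)$ be either pair $(f_\pm,g_\pm)$, and let $v(x)=\mathbb E_xf^2$. Record $f'=f\mathbf 1\{\tau\le a\}$ on each fresh run. Let $\hat g$ and $\hat v$ be the averages of $f'$ and $f'^2$. The truncation bias satisfies

$$|\mathbb E_xf'-g|\le\min(\beta,\sqrt{v\beta}).$$

**The curve $B$.** Conditioning on $m$ gives $\mathbb E_x[m(\hat g-g)^2]\le v+v\beta\,\mathbb E_xm\le5v$. By (2) and (3),

$$M\,\mathbb E_0\,\mathrm{sd}(g\mid\mathcal T)\le\sqrt{20\varepsilon M\,\mathbb E_0\beta}\le\varepsilon\sqrt{80\bar T/a}.$$

Substitution in (4) proves the first inequality.

**The curve $W$.** We use the elementary inequality

$$e^{z-z^2}\le1+z\qquad(|z|\le1/2). \tag{5}$$

Let $X_\pm=\pm m(\hat g-\mathbb E_xf')-m\hat v/2$. Applying (5) to $z=\pm f'/2$ gives $\mathbb E_x[e^{X_\pm/2}\mid m]\le1$. Since $\max(y,0)\le e^{y/2}$, the positive part of each $X_\pm$ has conditional mean at most one.

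Hence $Q=\max(0,\,m|\hat g-g|-m\hat v/2)$ satisfies $\mathbb E_x[Q\mid m]\le2+m\beta$. In particular, $\mathbb E_xQ\le6$ and $\mathbb E_x(Q/m)\le5\beta$. With $H=\hat v/2+48/m$, Markov's inequality gives $\Pr_x(|\hat g-g|>H)\le1/8$ for every $x$.

Replace $g_\pm(x)$ by $\hat g_\pm+H_\pm$ in the definition of $r^\pm$. Intersect the resulting interval with $[0,1]$, and return any single point if it is empty. This interval $I$ covers $r(x)$ with probability at least $3/4$. Moreover,

$$\mathbb E_x(|\hat g-g|+H)\le\mathbb E_x\big[\hat v+(Q+48)/m\big]\le v+101\beta .$$

Summing over both endpoints gives

$$\mathbb E_0|I|\le4\varepsilon+2M\big(2\varepsilon/M+101\,\mathbb E_0\beta\big)\le8\varepsilon+808\,\varepsilon\bar T/a .\qquad□$$

*Proof of the lower bound in Theorem 1.* Let $C$ be the constant in Proposition 1, and apply that proposition at accuracy $\varepsilon/(2C)$. Put $y=\bar T/(n+1)$. If $W(n)>\varepsilon$, then $W(n)\le\varepsilon(1+y)/2$ forces $y>1$. Consequently $W(n)\le\varepsilon y$ and $B(n)\le\varepsilon\sqrt y$. Thus $\Psi(\varepsilon)\le2\bar T$. □

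### A.2 THE UPPER BOUND

*Proof of Proposition 2.* For the analysis, generate all levels in advance, independently of $U$.

**Intervals.** Step 4 is a majority merge (cf. Gasparin & Ramdas, 2024). By Hoeffding's inequality, $\tilde I_j$ misses $r(x)$ with probability at most $e^{-\nu/72}$. The event $F$ that some level misses it therefore has $\Pr_x(F)\le\varepsilon$.

Two points each covered by $2\nu/3$ intervals share at least $\nu/3$ of them. Every point of $\tilde I_j$ is thus covered at least $\nu/3$ times. Integrating gives $\mathbb E_0w_j\le3W(n_j)$, and in particular $\mathbb E_0w_J\le3\varepsilon$. Outside $F$,

$$|z_j-r|\le\min(|\mu_j-r|,\,w_j).$$

**Means and range.** The widths are nonincreasing and $\theta\le\varepsilon$, so $\pi_j\ge\theta w_{j-1}/\varepsilon$. Also $|z_j-z_{j-1}|\le w_{j-1}$. If $\pi_j=0$, then $w_J$ and all increments from level $j$ onwards vanish. Hence, given all levels, $Z$ has mean $z_J$ and $Y$ has mean $w_J$.

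Since $|z_J-r|\le w_J+\mathbf 1_F$, the means of $Z^\pm$ bracket $r(x)$. Their difference under $P_0$ is $2\mathbb E_0w_J+2\varepsilon\le8\varepsilon$. Each weighted increment, and $Y$, has magnitude at most $\varepsilon/\theta$. Therefore

$$|Z^\pm-R_0|\le1+\varepsilon+(J+1)\varepsilon/\theta\le\rho .$$

**Variance.** Given all levels, the weights $\mathbf 1\{U<\pi_i\}/\pi_i$ and $\mathbf 1\{U<\pi_j\}/\pi_j$ have covariance $1/\pi_{\min(i,j)}-1$. Omitting levels of probability zero, the conditional variance of $Z$ is

$$\sum_{j=0}^{J-1}\Big(\frac1{\pi_{j+1}}-\frac1{\pi_j}\Big)(z_J-z_j)^2\le\sum_{j=0}^{J-1}\frac{(z_J-z_j)^2}{s_j}.$$

The inequality holds because a term is nonzero only when $\pi_{j+1}=s_j$. Next,

$$(z_J-z_j)^2\le2(r-\mu_j)^2+w_j(2w_J+\mathbf 1_F).$$

Divide the first term by $\theta\sigma_jB_j/\varepsilon^2$ and the second by $\theta w_j/\varepsilon$. Both divisors are at most $s_j$, and a zero divisor has a zero numerator $P_0$-almost surely. Since $\mathbb E_0[(r-\mu_j)^2/\sigma_j]=\mathbb E_0\sigma_j=B_j$, each level contributes at most $2\varepsilon^2/\theta+7\varepsilon^2/\theta$ in expectation.

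The remaining terms satisfy

$$\mathbb E_0(z_J-R_0)^2\le\mathbb E_0z_J+R_0\le2R_0+4\varepsilon\le4\varepsilon^2/\theta,\qquad\mathbb E_0Y^2\le3\varepsilon^2/\theta .$$

Thus $\mathbb E_0(Z^\pm-R_0)^2\le3(9J+4+3+1)\varepsilon^2/\theta\le13\varepsilon\rho$.

**Cost.** Given the table and earlier levels, level $j+1$ costs at most $(\nu+1)2^{j+1}$ in expectation. Under $P_0$, it is reached with probability at most

$$\mathbb E_0s_j\le\theta\big(3W(n_j)/\varepsilon+B_j^2/\varepsilon^2\big).$$

For $j<J$ we have $W(n_j)>\varepsilon$, so this is at most $3\theta2^{-j}\Psi(\varepsilon)$. Sum over $j<J$. □

*Proof of Theorem 2.* We treat the upper bound. The lower bound is symmetric, and each receives error probability $\delta/2$. Write $\zeta_i=\zeta_i^+$, so $|\zeta_i|\le1/2$.

(i) By (5) and Proposition 2, the conditional mean of $e^{-\zeta_i-\zeta_i^2}$ is at most $e^{-(R_i-R_0)/(2\rho)}$. Hence

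$$\exp\sum_{i\le t}\Big(\frac{R_i-R_0}{2\rho}-\zeta_i-\zeta_i^2\Big)$$

is a nonnegative supermartingale starting at one. By Ville's inequality, it ever reaches $2/\delta$ with probability at most $\delta/2$. Rearranging proves (i).

(ii) Under $P_0$, $\mathbb E_0\zeta_i\le4\varepsilon/\rho$ and $\mathbb E_0\zeta_i^2\le13\varepsilon/(4\rho)$. Using $e^y\le1+y+y^2$ for $y\le1$,

$$\mathbb E_0e^{\zeta_i+\zeta_i^2}\le1+\mathbb E_0\zeta_i+\tfrac{13}4\mathbb E_0\zeta_i^2\le e^{15\varepsilon/\rho}.$$

Ville's inequality gives $U_t^+\le R_0+30\varepsilon+4\rho\log(2/\delta)/t$ for all $t$, except with probability $\delta/2$. The last term is at most $\varepsilon$ for $t\ge t_0$. □

*Proof of the upper bound in Theorem 1.* If $J=0$, an interval chosen without executing a step has mean length at most $\varepsilon$. It covers any two values of $r$ together with probability at least $1/2$. The range of $r$ is then at most $2\varepsilon$, and passing immediately is valid.

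If $J\ge1$, audit $t_0$ subjects. Pass exactly when both inequalities in Theorem 2(ii) hold at $t_0$. Theorem 2 makes this a $(32\varepsilon,\delta)$-verifier. Its expected cost is at most $6t_0(\nu+1)J\theta\Psi(\varepsilon)$, which has the stated order. □

### A.3 APPLICATIONS

*Proof of Corollary 1.* (i) The upper bound follows from $B(n)\le b(n)$, $W\le1$ and $W(N)=0$.

Let $n\le N/8$. A probe of budget $n$ executes step $N$ with probability at most $1/8$. Unless it does, it behaves identically on a reversible table and its companion. Its interval therefore contains both $0$ and $1$ with probability at least $1-\frac14-\frac14-\frac18=\frac38$. Hence $W(n)\ge3/16>\varepsilon$, which gives the term $N/\varepsilon$.

Let $A$ be the event that the probe executes at most $2n$ steps. It has probability at least $1/2$ on every table. Both $A$ and the transcript on $A$ are determined by the coins and $x_{1:2n}$. Further conditioning reduces expected standard deviation, so

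$$\mathbb E_0\,\mathrm{sd}(r\mid\mathcal T)\ge\mathbb E_0[\mathbf 1_A\,\mathrm{sd}(r\mid x_{1:2n})]\ge b(2n)/2 .$$

For any $n'<N$, take $n=\lfloor n'/8\rfloor$. Then $B(n)\ge b(n')/2$ and $n+1\ge(n'+1)/8$. This gives the other term.

(ii) Apply Lemma 1 to the verifier. Under $P_0$, the resulting procedure also executes at most $k$ or exactly $N$ steps. Its probability $p$ of passing stage $k$ depends only on $x_{1:k}$, and $\mathbb E_0p\le\mathbb E_0\tau/N$.

The contribution of shorter runs to $g_\pm$ also depends only on $x_{1:k}$. Cauchy–Schwarz therefore gives $\mathrm{Var}(g_\pm\mid x_{1:k})\le p\,\mathbb E_0[f_\pm^2\mid x_{1:k}]$. Applying it again, with (2) and (4),

$$b(k)\le4\varepsilon+3\varepsilon\sqrt{8T/(KN)} .$$

For $b(k)\ge8\varepsilon$, this yields $T\ge KNb(k)^2/(288\varepsilon^2)$. □

*Proof of Theorem 3.* **The reference is a modal output.** We use a transposition argument of the kind in Bahadur & Goodman (1952). Fix a table with answer counts $N_y$, and let $q$ be the law of the rule's output. A sequence of $j$ reads with counts $c_y$ has probability $\prod_y(N_y)_{c_y}/(N)_j$, where $(\cdot)_c$ is a falling factorial.

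Suppose $N_y\ge N_z$. Any sequence on which the rule returns $z$ has $c_z\ge c_y$, and so

$$(N_y)_{c_z}(N_z)_{c_y}\ge(N_y)_{c_y}(N_z)_{c_z}.$$

Swapping $y$ and $z$ therefore does not decrease its probability. By symmetry, the rule returns $y$ on the swapped sequence as often as it returns $z$ on the original. Summing gives $q(y)\ge q(z)$. Hence $r(x)=1-\max_yq(y)$.

**A probe.** For $n\ge8$, apply Lemma 2 to the rule itself, with $a=\lfloor n/8\rfloor$. Let $q'(y)$ be the probability of finishing within $a$ steps with output $y$. Let $\hat q$ be its empirical version, and let $y_0$ maximise $q'$. Define

$$r'=\min_y\sum_{z\ne y}q'(z),\qquad\hat r=\min_y\sum_{z\ne y}\hat q(z),\qquad\tilde r=\sum_{z\ne y_0}\hat q(z).$$

Then $0\le r-r'\le\min(r,\beta)$ and $\mathbb E_x\hat r\le\mathbb E_x\tilde r\le r$. Every $z\ne y_0$ has $q'(z)\le u:=\min(r',q'(y_0))$. Since $\tilde r-\hat r=\max_z(\hat q(z)-\hat q(y_0))$,

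$$|\hat r-r'|\le|\tilde r-r'|+\max_{z\ne y_0}|\hat q(z)-q'(z)|+\max(0,\,u-\hat q(y_0)).$$

Given $m$, each term has second moment at most $r'/m$. For the second, sum the binomial variances. For the third, $m\hat q(y_0)$ stochastically dominates $\mathrm{Bin}(m,u)$. Consequently, for every table,

$$\mathbb E_x[m(\hat r-r)^2]\le18r+2r\beta\,\mathbb E_xm\le26r .$$

**The curves.** Put $\kappa=\bar k/(n+1)$, so $\mathbb E_0(1/m)\lesssim\kappa$. Equation (3) gives $B(n)^2\lesssim R_0\kappa$.

By Markov's inequality, $\{y\in[0,1]:m(\hat r-y)^2\le104y\}$ covers $r(x)$ with probability at least $3/4$. This set is an interval of length at most $104/m+2\sqrt{104\hat r/m}$. Cauchy–Schwarz gives $W(n)\lesssim\kappa+\sqrt{R_0\kappa}$. Both bounds also hold for $n<8$, because $B^2\le R_0$, $W\le1$ and $\bar k\ge1$.

Suppose $W(n)>\varepsilon$. If $\kappa\ge R_0$, then $(n+1)W(n)/\varepsilon\lesssim\bar k/\varepsilon$. Otherwise,

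$$(n+1)W(n)/\varepsilon\le(n+1)W(n)^2/\varepsilon^2\lesssim\bar kR_0/\varepsilon^2 .$$

Together with the bound on $B$, this proves the theorem. □

*Proof of Proposition 3.* (i) Let $\chi(x)\in\{-1,1\}$ be the reference, $\phi(x)$ the mean proposal and $\bar x$ the table's mean. Then $r=(1-\chi\phi)/2$.

**Upper bound.** We use the Berry–Esseen theorem for sampling without replacement (Höglund, 1978). For a table with variance $s^2$ and third absolute central moment $m_3$, the sum of $k$ sampled entries is within Kolmogorov distance $Cm_3/(s^3\sqrt{k(1-k/N)})$ of the normal law with mean $k\bar x$ and variance $k(1-k/N)s^2$.

If $|\bar x|\le1/2$, then $s^2\ge3/4$, so $|\phi|\lesssim\sqrt k|\bar x|+1/\sqrt k$. This bound is trivial when $|\bar x|>1/2$.

For $n\ge2k$, estimate $\phi$ from $\lfloor n/(2k)\rfloor$ runs of the rule. Estimate $\chi$ by the sign of the sum of $\lfloor n/2\rfloor$ entries drawn with replacement. By Chebyshev's inequality, the resulting estimate of $r$ has mean squared error

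$$\lesssim\frac kn+\Big(k\bar x^2+\frac1k\Big)\min\Big(1,\frac1{n\bar x^2}\Big)\lesssim\frac kn+\frac1k$$

on every table. An interval of twice the root of this bound on each side has coverage $3/4$. Thus $B(n)^2,W(n)^2\lesssim k/(n+1)+1/k$, trivially so for $n<2k$. The bound on $\Psi$ follows because $W(n)>\varepsilon$ implies $n<N$ and $W(n)/\varepsilon\le W(n)^2/\varepsilon^2$.

**Lower bound.** Put $\eta=1/(10k)$. Let the entries be independent, equal to $1+\eta$ with probability $p=1/(2+\eta)$ and to $-1$ otherwise. They have mean zero and variance $1+\eta$.

The proposal is positive exactly when at least $k/2$ sampled entries are positive. For a fair coin its mean would be $\binom k{k/2}2^{-k}\ge1/\sqrt{2k}$. Since $|p-1/2|\le\eta/4$, Pinsker's inequality gives

$$\phi_0:=\mathbb E_0\phi\ge\frac1{\sqrt{2k}}-\frac{\eta\sqrt{2k}}2\ge\frac1{2\sqrt k}.$$

The function $\phi$ is a U-statistic of order $k$. Its variance is at most $k/N$ times that of its kernel (Hoeffding, 1948), hence at most $k/N$.

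Consider a probe of budget $\lfloor N/8\rfloor$. By Wald's second identity, the sum of the distinct entries it reads has second moment at most $N/4$. With probability at least $1/2$, it therefore reads at most $N/2$ entries and their sum has magnitude at most $\sqrt N$.

The unread entries remain independent with their original law. On this event, the classical Berry–Esseen theorem gives each value of $\chi$ conditional probability at least $c$, provided $N\ge C$. Hence

$$\mathbb E_0\,\mathrm{sd}(r\mid\mathcal T)\ge\tfrac12\Big(\phi_0\,\mathbb E_0\,\mathrm{sd}(\chi\mid\mathcal T)-\sqrt{k/N}\Big)\gtrsim1/\sqrt k$$

for $N\ge Ck^2$. Proposition 1 gives the claim when $\varepsilon\le c/\sqrt k$.

(ii) Completion and Hoeffding's inequality give the upper bound. For the lower bound, let the table be constant with probability $1/2$. Otherwise, replace one uniformly chosen entry by a different answer with a higher score. The two risks are $0$ and $1-k/N\ge1/2$.

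Fix a probe's coins, and let $j$ be the number of distinct entries it reads on the constant table. That transcript has mass $1/2$ from the constant table and $(1-j/N)/2$ from altered tables. It contributes at least $\frac14\sqrt{1-j/N}\ge\frac14(1-j/N)$ to the expected standard deviation. Thus $B(\lfloor N/2\rfloor)\ge1/8$, and Proposition 1 applies. □

### A.4 TWO LOGARITHMS CAN BE NECESSARY

Let $\varepsilon\le1/8$, $L=\lfloor\log_2(1/(8\varepsilon))\rfloor$ and $N=4^L$, with steps forming a path. The entries at steps $4^j$ are signs, independent and uniform under $P_0$. All other entries are constant. Set

$$r(x)=\frac12+\frac14\sum_{j=0}^L2^{-j}x_{4^j}.$$

Reading $n$ steps determines $r$ to within $O((n+1)^{-1/2})$. Hence $\Psi(\varepsilon/32)\lesssim\varepsilon^{-2}$.

Now give the sign at step $4^j$ the mean $4\varepsilon2^j/(L+1)\le1/2$, keeping the signs independent. This raises the risk by $\varepsilon$. Revealing that sign contributes at most $16\varepsilon^24^j/(L+1)^2$ to the relative entropy. A subject read to depth $d$ therefore contributes at most $22\varepsilon^2d/(L+1)^2$. The chain rule and data processing give

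$$T(\varepsilon,\delta)\ge\frac{K(L+1)^2}{22\,\varepsilon^2}\gtrsim\Psi(\varepsilon/32)\,\log^2\frac1\varepsilon\,\log\frac1\delta .$$
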